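# A Trichotomy for Bounded-Depth Grammars with Set Descriptions and Set Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Manandhar's attributive logic adds set descriptions, union, intersection, subset and disjointness to feature terms. This paper determines what these operations contribute to a grammar whose recursive rules are constrained by the logic. Attributes are stratified to a fixed depth $d\ge 1$, and sets may be of any size. Without union, such grammars generate exactly the context-free languages. Their emptiness problem is $(d+1)$-EXPTIME-complete with intersection and EXPTIME-complete without it. With union, they generate all recursively enumerable languages, already at depth 1. More generally, every finite family of set operations given by truth tables containing the all-zero row falls into one of these three cases.

**Subject Areas:** feature logic, set descriptions, generative capacity

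## 1 Introduction

The logic of [Manandhar, 1994] was designed for stating grammatical principles that involve sets. Its main example is a set-valued version of the HPSG subcategorisation principle. For a head with one complement, the principle can be written as rule (1), where $\uplus$ is disjoint union.

$$
\begin{aligned}
&\mathit{phrase}(x)\to \mathit{phrase}(h)\ \mathit{phrase}(c)\\
&\qquad\mid\ \mathit{cat}(c)=\{y\},\quad \mathit{subcat}(h)=\mathit{cat}(c)\uplus \mathit{subcat}(x)
\end{aligned}\tag{1}
$$

Manandhar studies the consistency of a single term, which is NP-complete with or without the set operations. He notes that applications to grammar need a further layer, such as Horn clauses in the sense of [Höhfeld and Smolka, 1988]. In that setting a principle is applied at unboundedly many nodes, and we can ask which of the set operations add to the power of a grammar.

The question is only informative if the depth of feature structures is limited, since otherwise features alone can simulate Turing machines [Johnson, 1988]. For ordinary features, a depth limit leaves finitely many categories and hence a context-free grammar, as in GPSG [Gazdar et al., 1985]. That argument fails for sets, even without union. Consider the rules in (2).

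$$
\begin{aligned}
&\mathit{np}(x)\to \textit{someone}\ \mid\ i\in \mathit{inds}(x)\\
&\mathit{np}(x)\to \mathit{np}(y)\ \textit{and}\ \mathit{np}(z)\\
&\qquad\mid\ \mathit{inds}(x)\supseteq \mathit{inds}(y),\quad \mathit{inds}(x)\supseteq \mathit{inds}(z),\quad \mathit{inds}(y)\cap \mathit{inds}(z)=\emptyset
\end{aligned}\tag{2}
$$

A phrase with $k$ conjuncts has at least $k$ indices. In general the members of a set may also carry sets of their own, and a set description at one node may force members introduced at distant nodes to be equal.

We show that grammars of bounded depth without union are nevertheless context-free. The reason is that every solution can be rearranged so that a phrase and its context name only boundedly many objects in common. With intersection this bound is a tower of exponentials, and we prove that the resulting complexity is optimal at every depth. We then show that any operation which is not closed under intersection gives the power of a Turing machine, and we identify two restricted uses of union that do not.

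## 2 Grammars over set descriptions

In this section we fix the constraints and the grammars, and state the main result. From [Manandhar, 1994] we need only the syntax and semantics of terms.

An **interpretation** consists of a set of *objects*, a binary relation for each relation symbol $f$, a set of objects for each primitive concept $C$, and an object for each atom and constant. We write $f(u)$ for the set of $f$-values of $u$. Distinct atoms denote distinct objects, as do distinct constants, and atoms have no values.

The **basic constraints** are listed below. Atoms and constants may stand in place of variables.

| Constraint | Manandhar's notation |
|---|---|
| $x=y$, $\ x\ne y$ | $x=y$, $\ x=\neg y$ |
| $x\in C$, $\ x\notin C$ | $x=C$, $\ x=\neg C$ |
| $y\in f(x)$, $\ y\notin f(x)$ | $x=\exists f{:}y$, $\ x=\forall f{:}\neg y$ |
| $f(x)\subseteq C$, $\ f(x)\subseteq\neg C$ | $x=\forall f{:}C$, $\ x=\forall f{:}\neg C$ |
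| $f(x)\subseteq\{y_1,\dots,y_n\}$, called a **bound** | $x=\forall f{:}\bot$ if $n=0$, $\ x=\forall f{:}y_1$ if $n=1$ |
| $R(f_1(x_1),\dots,f_r(x_r))$ | set operations |

A set description $f(x)=\{y_1,\dots,y_n\}$ is a bound together with the memberships $y_i\in f(x)$. A fixed cardinality description adds $y_i\ne y_j$ for $i<j$, and a feature is the case $n=1$. By naming its subterms, every term of the logic becomes a conjunction of basic constraints of polynomial size. A bound with $n\ge2$ on its own is a slight addition to the logic, and our lower bounds do not use it.

A **set operation** is a relation $R\subseteq\{0,1\}^r$ containing $0\cdots0$. The constraint $R(A_1,\dots,A_r)$ holds if, for every object $e$, the row of truth values of $e\in A_1,\dots,e\in A_r$ belongs to $R$. For instance, $A_1=A_2\cup A_3$ is the relation $\{000,110,101,111\}$. The zero row ensures that objects outside all the sets are irrelevant.

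Every $R$ is defined by its *prime implicates*, the minimal clauses that it satisfies. Each of them has a negative literal, because of the zero row. We distinguish two kinds of operation.

- $R$ is **Horn** if it is closed under coordinatewise conjunction. Then no prime implicate has two positive literals. Otherwise, for each of the two, minimality would give a row satisfying that literal alone, and the conjunction of these rows would falsify the clause.
- $R$ is **simple** if every prime implicate is either a negative clause or an implication with one premise and one conclusion. Simple operations are Horn.

Subset and disjointness are simple. Intersection is Horn but not simple. Union, disjoint union and difference are not Horn.

Let $\Gamma$ be a finite family of set operations. A **$\Gamma$-grammar** $G$ has a start predicate $S$ without arguments and finitely many rules
$$p(\bar x)\to\gamma\ \mid\ \phi .$$
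Here $\gamma$ is a possibly empty string of terminals and expressions $q(\bar y)$, and $\phi$ is a conjunction of basic constraints whose operations belong to $\Gamma$. Variables are local to their rule.

A **derivation** is a finite tree of rules, formed as in a context-free grammar, with a rule for $S$ at the root. We write $\phi_t$ for the constraint at node $t$. An **occurrence** is a pair $(t,x)$, where $x$ is a variable of the rule at $t$. Along each edge, the occurrences that fill the same argument position in the mother's and the daughter's rule are **linked**.

A **solution** is an interpretation together with an assignment $\alpha_t$ for each node, such that $\alpha_t$ satisfies $\phi_t$ and linked occurrences have equal values. The language $L(G)$ consists of the yields of the derivations that have a solution.

The grammar has **depth $d$** if every variable, atom, constant, relation symbol and argument position is given a *level* in $\{0,\dots,d\}$ such that:

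1. $f(x)$ occurs only if the level of $x$ exceeds that of $f$;
2. the items compared by a basic constraint have a common level, called the level of the constraint, where $f(x)$ has the level of $f$;
3. arguments have the level of their position.

Thus following an attribute always lowers the level. Levels restrict only the syntax, and interpretations remain arbitrary. Examples (1) and (2) have depth 1.

**Notation:** Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPTIME is deterministic time $\exp_j(n^{O(1)})$.

**Theorem 1 (Trichotomy).** *Fix a finite family $\Gamma$ of set operations and $d\ge1$, and consider the $\Gamma$-grammars of depth $d$.*

1. *If every operation is simple, they generate exactly the context-free languages, and emptiness is EXPTIME-complete.*
2. *If every operation is Horn and some operation is not simple, they generate exactly the context-free languages, and emptiness is $(d+1)$-EXPTIME-complete.*
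3. *If some operation is not Horn, they generate exactly the recursively enumerable languages, and emptiness is undecidable.*

Sections 3 and 4 prove the upper bounds in the first two cases, and section 5 proves the lower bounds. Section 6 treats the third case.

## 3 A normal form for solutions

In this section we show that, for Horn operations, few objects need to be named on both sides of any edge of a derivation.

A **sorted structure** is an interpretation of the symbols of $G$ in which every object has a level, and each $f$ leads only from objects above the level of $f$ to objects at the level of $f$. A solution is **tidy** if its interpretation is sorted, its assignments respect levels, and every object is the value of an occurrence. We allow empty structures, since adding an isolated object affects no constraint.

**Lemma 2.** *A derivation that has a solution has a tidy solution.*

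*Proof:* Take as objects the pairs $(\ell,e)$ such that $e$ is the value of an occurrence of level $\ell$, and give that occurrence the value $(\ell,e)$. Put $(\ell,e)\in C$ iff $e\in C$. Put $(\ell,e)\in f((m,u))$ iff $f$ has level $\ell<m$ and $e\in f(u)$. Within the level of any constraint we have only deleted unnamed objects. Objects of other levels belong to none of the sets in that constraint. Hence every constraint still holds. ∎

In this lemma, and until the end of section 4, we assume that $G$ has no atoms or constants. To arrange this, replace each of them by a variable of the same level that is passed as an argument to every predicate. Add a new start rule. It states the required inequalities within each level, and it states $f(a)\subseteq\{\}$ for each former atom $a$ and each $f$ of lower level.

A solution for the old grammar gives one for the new grammar. Conversely, a tidy solution for the new grammar gives one for the old, since sortedness supplies the remaining distinctness and atomicity conditions. Let $N$ be the size of the new grammar, which is polynomial in the original size.

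A **slot** is a pair $(u,f)$, where $u$ is an object above the level of $f$. The level of the slot is that of $f$. A constraint at $t$ containing $f(x)$ **mentions** the slot $(\alpha_t(x),f)$.

Deleting an edge divides a derivation into two *sides*. An object **crosses** the edge if it is the value of occurrences on both sides.

**Lemma 3 (Splitting).** *Let all operations be Horn. Given a tidy solution and a level $\ell$, there is a tidy solution that has the same objects and values of occurrences at all other levels, and satisfies the following. For every edge, at most*
$$N+2N\cdot2^s$$
*objects of level $\ell$ cross it, where $s$ is the number of slots $(u,f)$ of level $\ell$ such that $u$ crosses it. If all operations are simple, the bound is $N+2Ns$.*

*Proof:* We divide each object of level $\ell$ into copies, and put each copy only into the sets where it is forced to be.

*Construction.* Replace each operation constraint of level $\ell$ by its prime implicates, written over the slots that it mentions. This gives negative clauses and *implications* $Z_1\wedge\dots\wedge Z_k\to Z$ with $k\ge1$, each located at a node.

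Let $Q$ be a set of occurrences of level $\ell$. Its *seeds* are the slots $(\alpha_t(x),f)$ such that $\phi_t$ contains $y\in f(x)$ for some $(t,y)\in Q$. Let $cl(Q)$ be the closure of the seeds under all the implications. If every occurrence in $Q$ has the value $e$, then
$$(u,f)\in cl(Q)\quad\text{implies}\quad e\in f(u).\tag{3}$$

Partition the occurrences of level $\ell$ by the equivalence relation generated by links and by the constraints $x=y$. Then apply the following rule for as long as possible.

> **(Merge)** Let $Q$ be a class with value $e$. Let $f(x)\subseteq\{y_1,\dots,y_n\}$ be a bound at a node $t$ whose slot is in $cl(Q)$, and suppose that no $(t,y_i)$ is in $Q$. Choose $i$ with $\alpha_t(y_i)=e$, and merge $Q$ with the class of $(t,y_i)$.

Such an $i$ exists by (3). Every class keeps a single value, and the process terminates because the number of classes decreases.

The final classes are the new objects of level $\ell$, and each occurrence of that level takes its class as its value. A class $K$ with old value $e$ belongs to the same concepts as $e$ and has the same attribute values as $e$. For $f$ of level $\ell$, put
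$$K\in f(u)\quad\text{iff}\quad (u,f)\in cl(K).$$

*Invariance.* Constraints above level $\ell$ are unaffected. In constraints below level $\ell$, every variable and every $f(x)$ keeps its denotation. At level $\ell$:

- links and equations hold by the initial partition;
- inequalities and the constraints $x\in C$, $x\notin C$ hold because each class has a single old value;
- memberships hold by the choice of seeds, and implications hold by closure;
- non-memberships, negative clauses, $f(x)\subseteq C$ and $f(x)\subseteq\neg C$ hold by (3);
- bounds hold because (Merge) no longer applies.

*Counting.* Fix an edge, and call a class *two-sided* if it has occurrences on both sides. A two-sided initial class contains one of the at most $N$ links along the edge. So at most $N$ final classes contain a two-sided initial class.

Let $K$ be any other two-sided final class. Consider the first application of (Merge) that produced a two-sided subset of $K$. Its class $Q$ lay wholly on one side $T_1$, and its bound was located on the other side $T_2$. Let $Z\in cl(Q)$ be the slot of that bound.

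Let $W$ be the set of slots of level $\ell$ mentioned on both sides, so that $|W|\le s$. Put $P=cl(Q)\cap W$, and let $cl_2(P)$ be the closure of $P$ under the implications located in $T_2$. We claim that $Z\in cl_2(P)$. Consider
$$H=cl_2(P)\ \cup\ \{Z'\in cl(Q)\mid Z'\text{ is not mentioned in }T_2\}.$$
This is a subset of $cl(Q)$. It contains every member of $cl(Q)$ mentioned in $T_1$, since such a slot is either in $P$ or not mentioned in $T_2$. Hence $H$ contains the seeds of $Q$ and is closed under the implications of $T_1$. It is also closed under the implications of $T_2$, because any of their premises that lie in $H$ lie in $cl_2(P)$. Thus $H=cl(Q)$. Since $Z$ is mentioned in $T_2$, the claim follows.

Now, independently of $K$, consider each choice of the side $T_2$ and each $P\subseteq W$. Select one bound in $T_2$ whose slot is in $cl_2(P)$, if there is any. For the side and the set $P$ obtained from $K$, the claim shows that a bound was selected. Its slot lies in $cl_2(P)\subseteq cl(Q)\subseteq cl(K)$. Since (Merge) no longer applies, $K$ contains one of the at most $N$ occurrences listed in that bound. The final classes are disjoint, so there are at most $2\cdot2^s\cdot N$ such classes $K$.

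If the operations are simple, every implication has one premise. Then $Z\in cl_2(\{Z'\})$ for a single $Z'\in P$. It suffices to select bounds for the singleton subsets of $W$, which replaces $2^s$ by $s$. ∎

Define numbers $b_d,\dots,b_0$ by
$$s_\ell=N\sum_{m>\ell}b_m,\qquad b_\ell=N+2N\cdot2^{s_\ell},$$
using $b_\ell=N+2Ns_\ell$ in the simple case. Apply Lemma 3 at levels $d,d-1,\dots,0$ in turn. No step changes which objects of higher levels cross an edge, so we obtain the following.

**Theorem 4 (Normal Form).** *If all operations are Horn, every derivation that has a solution has a tidy solution in which, for every $\ell$, each edge is crossed by at most $b_\ell$ objects of level $\ell$. For fixed $d$ we have $b_\ell\le\exp_{d-\ell}(N^{O(1)})$, and $b_\ell\le N^{O(1)}$ if all operations are simple.*

## 4 Translation to context-free grammars

In this section we replace solutions by annotations of bounded size. The sets in a normal form solution can still be arbitrarily large, as example (2) shows. However, most of their members are named on only one side of a given edge. For these members it suffices to record which patterns of membership the other side can accommodate.

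Let $M$ be a finite sorted structure. A **profile** over $M$ is a level $\ell$ together with a set of concept symbols and slots of $M$ of level $\ell$. An object of $M$, or of a sorted structure extending $M$, has a profile over $M$ that records the concepts and sets containing it. Profiles are restricted to substructures by dropping slots. All substructures are induced, and embeddings are level-preserving isomorphisms onto substructures.

Suppose that $M,\alpha\models\phi$. A profile is **admissible** if $\phi$ remains true when a new object with that profile is added to $M$. Explicitly, the profile must satisfy the operation constraints of its level and the constraints $f(x)\subseteq C$ and $f(x)\subseteq\neg C$, and it must contain no slot of a bound.

Every basic constraint either concerns named objects only, or puts a condition on each object separately. This gives the following property.

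> **Locality.** Let $M$ be a substructure of a sorted structure $I$, and let $M$ contain the values of $\alpha$. Then $I,\alpha\models\phi$ iff $M,\alpha\models\phi$ and every object outside $M$ has an admissible profile over $M$.

An **annotation** of a derivation provides:

- for each node $t$, a finite sorted structure $M_t$ and an assignment $\alpha_t$ into it that respects levels;
- for each edge $\{t,t'\}$, a sorted structure $J_{tt'}$, called its *interface*, with embeddings into $M_t$ and $M_{t'}$;
- for each edge $\{t,t'\}$, two sets $\Pi_{t\to t'}$ and $\Pi_{t'\to t}$ of profiles over $J_{tt'}$.

It must satisfy three conditions for every node $t$ and every neighbour $t'$ of $t$.

> **(ALocal)** $M_t,\alpha_t\models\phi_t$. The values of two occurrences linked along $\{t,t'\}$ are the images of one object of $J_{tt'}$.
>
> **(AExit)** For every object of $M_t$ outside $J_{tt'}$, its profile over $J_{tt'}$ belongs to $\Pi_{t\to t'}$.
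>
> **(APass)** Every member of $\Pi_{t'\to t}$ is the restriction of an admissible profile over $M_t$ whose restriction to $J_{tt''}$ belongs to $\Pi_{t\to t''}$ for each other neighbour $t''$ of $t$.

**Lemma 5 (Soundness).** *A derivation that has an annotation has a solution.*

*Proof:* Take the disjoint union of the objects of the $M_t$, and identify the two images of each object of each interface. The edges form a tree and the embeddings are injective. Hence no two objects of one $M_t$ are identified, and the nodes containing a given object form a connected set. An object contained in two adjacent structures belongs to their interface.

For each object $e$ we choose a profile $\pi_t(e)$ over every $M_t$. If $e\in M_t$, take its profile there. Then proceed outwards from these nodes. If $e\in M_t$ and $e\notin M_{t'}$ for a neighbour $t'$, (AExit) puts the restriction of $\pi_t(e)$ into $\Pi_{t\to t'}$. Now (APass) at $t'$ supplies an admissible $\pi_{t'}(e)$ and allows us to continue along every further edge. Each node is reached once, and the profiles at adjacent nodes agree on their interface.

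A slot $(u,f)$ belongs to the structures of a connected set of nodes and to all interfaces between them. So whether $(u,f)\in\pi_t(e)$ does not depend on which of these nodes $t$ is used. Put $e\in f(u)$ iff this holds, and define the concepts in the same way.

Each $M_t$ is a substructure of the resulting sorted structure, and all other objects have admissible profiles over it. By Locality every $\phi_t$ holds. The links hold by (ALocal). ∎

Let $k$ be the maximum of 2 and the arities in $\Gamma$. A clause is *short* if it is an implication with one premise and one conclusion, or a negative clause with at most $k$ literals.

An annotation is **small** if each $M_t$ has at most $N+(N+1)b_\ell$ objects of level $\ell$. In the simple case we also require each $\Pi_{t\to t'}$ to be defined, at each level, by short clauses over slots and concept symbols.

**Lemma 6 (Completeness).** *If all operations are Horn, a derivation that has a solution has a small annotation.*

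*Proof:* Take a solution as in Theorem 4. Let $J_{tt'}$ consist of the objects crossing $\{t,t'\}$. Let $M_t$ consist of the values of $\alpha_t$ and the objects crossing some edge at $t$. The size bound and (ALocal) follow. An object lies in $M_t$ exactly when $t$ belongs to the smallest subtree containing the nodes where it is named.

Let $\Pi_{t\to t'}$ consist of the profiles over $J_{tt'}$ that extend to a family of admissible profiles, one for each node on the side of $t'$, agreeing on all interfaces. Then (APass) is immediate. An object of $M_t$ outside $J_{tt'}$ belongs to no structure on the side of $t'$. By Locality its actual profiles form such a family, which proves (AExit).

Suppose that the operations are simple. At a given level, the families just described are the models of a conjunction $\Phi$ of short clauses. Its letters are the concept symbols and the slots of the structures on the side of $t'$.

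Let $\pi$ be a profile over $J_{tt'}$ that satisfies all short consequences of $\Phi$ in the letters of $J_{tt'}$. Close $\pi$ under the implications of $\Phi$. Every letter in the closure is reached from a single letter of $\pi$, so the closure adds no letter of $J_{tt'}$. If it violated a negative clause of $\Phi$, tracing the letters of that clause back would give a short negative consequence violated by $\pi$. Hence the closure is a model of $\Phi$ extending $\pi$. The short consequences therefore define $\Pi_{t\to t'}$ at this level. ∎

**Theorem 7 (Translation).** *Fix $d\ge1$ and a finite family $\Gamma$ of Horn operations. From a $\Gamma$-grammar $G$ of depth $d$, a context-free grammar for $L(G)$ can be computed in time $\exp_{d+1}(N^{O(1)})$. If all operations are simple, time $2^{N^{O(1)}}$ suffices.*

*Proof:* Draw the objects of all structures from a fixed stock of the permitted size. Apart from the start symbol, a nonterminal consists of a predicate, an interface, a tuple of interface objects for the arguments, and two sets of profiles, all as in a small annotation.

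For each rule of $G$, choose nonterminals for its predicate expressions and keep its terminals. Include the resulting production iff some small $M_t$, assignment and embeddings send the chosen tuples to the values of the arguments and satisfy the three conditions at $t$. The start rule has no edge above it. The conditions at a node involve only that node and the data on its edges. So the parse trees, with their annotations erased, are exactly the derivations that have small annotations. By Lemmas 5 and 6, the language is $L(G)$.

Only objects of level at least 1 have slots. A small structure therefore has at most $\exp_{d-1}(N^{O(1)})$ slots, and at most $\exp_d(N^{O(1)})$ profiles and objects. A production and its witnesses can be written in $\exp_d(N^{O(1)})$ bits. Enumerating and checking all candidates takes time $\exp_{d+1}(N^{O(1)})$.

In the simple case the structures have polynomial size, and there are polynomially many short clauses. A candidate then has polynomial length and can be checked in exponential time. ∎

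Every context-free grammar is a $\Gamma$-grammar without variables, and context-free emptiness is decidable in polynomial time. This proves the first two cases of Theorem 1, apart from hardness.

## 5 $(d+1)$-EXPTIME-completeness

In this section we show that intersection costs one exponential at every level. We first reduce the second case of Theorem 1 to intersection itself.

**Lemma 8.** *If $R$ is Horn but not simple, the Boolean relation $c=a\wedge b$ is definable from $R$ by conjunction, identification of variables and existential quantification.*

*Proof:* $R$ has a prime implicate $x_1\wedge\dots\wedge x_m\to y$ with $m\ge2$. By minimality, $R$ has a row in which all the $x_j$, and hence $y$, are 1. For each $i$ it also has a row $u^i$ with $y=0$, $x_i=0$ and $x_j=1$ for $j\ne i$.

Define $R_1(a,b,c)$ by putting $x_1=a$, $x_2=\dots=x_m=b$, $y=c$ and quantifying the other coordinates. It contains $000$ and $111$. It contains $010$ by $u^1$, and $100$ by $u^2\wedge\dots\wedge u^m$. It omits $110$ and is closed under conjunction. The relation $R_2(a,b,c)=R_1(a,b,c)\wedge R_1(b,a,c)$ has the same properties and is symmetric in $a$ and $b$.

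If $001\notin R_2$, then symmetry and closure exclude $101$ and $011$, so $R_2$ is the required relation. If $001\in R_2$, then $R_2(c,c,a)$ defines $c\to a$, and we take $R_2(a,b,c)\wedge R_2(c,c,a)\wedge R_2(c,c,b)$. ∎

Applied to each object separately, this definition expresses the intersection of two sets by means of auxiliary sets. We write the auxiliary sets as attribute values of new variables of level $d$. They can be chosen finite when the given sets are finite, because $R$ contains the zero row. So we may use intersection, and with it the equality $A=B\cap B$.

We now build a very long counter. Fix $n\ge2$, and let $D_j=\{0,\dots,\exp_j(n)-1\}$. A number $i\in D_{j+1}$ has one binary digit $i[k]$ for each $k\in D_j$.

The idea is to treat $i$ as an address. Given a pair of sets for each digit position, the digits of $i$ select one set from each pair, and the intersection of the selected sets is a single object. That object carries a pair of sets of the next lower level, and the process repeats.

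We use a concept $B$, atoms $\bar k$ of level 0 for $k\in D_0$, and the following relation symbols, where $b\in\{0,1\}$:

- $c_k$ of level 0 and $g^b_k$ of level $d-1$, for $k\in D_0$;
- $h^b_j$ of level $d-j-1$, for $1\le j<d$;
- $f_j$ of level $d-j-1$, for $0\le j<d$.

In any interpretation, define partial functions as follows.

- For $k\in D_0$, let $X_0(x,k,b)=g^b_k(x)$, and let $bit_0(x,k)=b$ if $c_k(x)=\{\bar b\}$.
- For $1\le j\le d$ and $i\in D_j$, let $cell_j(x,i)=v$ if
$$\bigcap_{k\in D_{j-1}}X_{j-1}(x,k,i[k])=\{v\}.$$
In that case $bit_j(x,i)$ is 1 if $v\in B$ and 0 otherwise. If also $j<d$, let $X_j(x,i,b)=h^b_j(v)$.

The **0-numeral** for $k$ is $\bar k$. For $j\le d$, a **$(j+1)$-numeral** for $i\in D_{j+1}$ is an object $x$ with $bit_j(x,k)=i[k]$ for all $k\in D_j$. For each $j$, an object is a $j$-numeral for at most one number.

Let $\mathcal R$ be a sorted structure in which, at every level, each choice of finite attribute values and of membership in $B$ is realised by infinitely many objects. Such a structure is built level by level, starting from 0. The atoms denote distinct objects of level 0.

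**Lemma 9.** *In $\mathcal R$, every member of $D_{j+1}$ has a $(j+1)$-numeral of level $d$, for $0\le j\le d$.*

*Proof:* For $j=0$, choose the values $c_k(x)$ directly. Let $j\ge1$ and $i\in D_{j+1}$. Choose distinct objects $v^j_k$ of level $d-j$, for $k\in D_j$, with $v^j_k\in B$ iff $i[k]=1$. For $m=j-1,\dots,0$ and $k\in D_m$, put
$$Y_m(k,b)=\{v^{m+1}_{k'}\mid k'\in D_{m+1},\ k'[k]=b\}.$$
If $m\ge1$, choose distinct objects $v^m_k$ of level $d-m$ with $h^b_m(v^m_k)=Y_m(k,b)$. If $m=0$, choose $x$ of level $d$ with $g^b_k(x)=Y_0(k,b)$.

By distinctness, $\bigcap_k Y_m(k,k'[k])=\{v^{m+1}_{k'}\}$. Induction on $m$ gives $cell_m(x,k)=v^m_k$ for $1\le m\le j$. So $x$ is the required numeral. ∎

The following rules compute with numerals. They have no terminals, and we write them as definite clauses. The variables $x,u,z,z',w$ have level $d$. The variables $a,a'$ have level 0 when $j=0$ and level $d$ otherwise, and $v$ has the level of $f_j$.

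**(Base)** For both values of $b$ and all applicable $k\in D_0$:

$$
\begin{aligned}
First_0(a)&\leftarrow a=\bar0\\
Last_0(a)&\leftarrow a=\overline{n-1}\\
Next_0(a,a')&\leftarrow a=\bar k,\ a'=\overline{k+1}\\
Bit^b_0(x,a)&\leftarrow a=\bar k,\ c_k(x)=\{\bar b\}\\
Set^b_0(x,a,z)&\leftarrow a=\bar k,\ f_0(z)=g^b_k(x)
\end{aligned}
$$

**(Lookup)** For $0\le j<d$, omitting the last rule when $j=d-1$:

$$
\begin{aligned}
Get_j(x,u,a,z)&\leftarrow Bit^b_j(u,a),\ Set^b_j(x,a,z)\\
Meet_j(x,u,a,z)&\leftarrow First_j(a),\ Get_j(x,u,a,z)\\
Meet_j(x,u,a',z')&\leftarrow Meet_j(x,u,a,z),\ Next_j(a,a'),\\
&\qquad Get_j(x,u,a',w),\ f_j(z')=f_j(z)\cap f_j(w)\\
Cell_{j+1}(x,u,v)&\leftarrow Meet_j(x,u,a,z),\ Last_j(a),\ f_j(z)=\{v\}\\
Bit^1_{j+1}(x,u)&\leftarrow Cell_{j+1}(x,u,v),\ v\in B\\
Bit^0_{j+1}(x,u)&\leftarrow Cell_{j+1}(x,u,v),\ v\notin B\\
Set^b_{j+1}(x,u,z)&\leftarrow Cell_{j+1}(x,u,v),\ f_{j+1}(z)=h^b_{j+1}(v)
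\end{aligned}
$$

**(Count)** Read binary numbers from the least significant digit. The least number, the greatest number and the pairs of consecutive numbers are then described by
$$0^*,\qquad 1^*,\qquad (1,0)^*\,(0,1)\,\{(0,0),(1,1)\}^*.$$
For $0\le j\le d$, let $P$ be $First_{j+1}$, $Last_{j+1}$ or $Next_{j+1}$. Take a deterministic automaton for the corresponding language, with initial state $q_0$ and transition function $\delta$. Using new predicates $Run_q$, add:

$$
\begin{aligned}
Run_{\delta(q_0,\mathbf b)}(\mathbf u,a)&\leftarrow First_j(a),\ Bit_j^{\mathbf b}(\mathbf u,a)\\
Run_{\delta(q,\mathbf b)}(\mathbf u,a')&\leftarrow Run_q(\mathbf u,a),\ Next_j(a,a'),\ Bit_j^{\mathbf b}(\mathbf u,a')\\
P(\mathbf u)&\leftarrow Run_q(\mathbf u,a),\ Last_j(a)\qquad(q\text{ final})
\end{aligned}
$$

Here $\mathbf u$ and $\mathbf b$ have one or two components, and $Bit_j^{\mathbf b}$ abbreviates one expression for each component.

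A fact *holds* in an interpretation if these rules derive it using assignments into that interpretation.

**Lemma 10.** *The following statements are true in every interpretation, for every $j$ for which the predicates exist. In $\mathcal R$ their converses are also true, for arguments of the appropriate levels.*

1. *$First_j(a)$, $Last_j(a)$ and $Next_j(a,a')$ hold only of $j$-numerals for, respectively, the least member, the greatest member and consecutive members of $D_j$.*
2. *Let $a$ be a $j$-numeral for $i$. Then $Bit^b_j(x,a)$ holds only if $bit_j(x,i)=b$, and $Set^b_j(x,a,z)$ holds only if $f_j(z)=X_j(x,i,b)$.*

*Proof:* For $j=0$ the statements are read off (Base). Assume them for $j$.

By induction on derivations, $Run_q(\mathbf u,a)$ holds only if $a$ is a $j$-numeral for some $k$, and digits $0,\dots,k$ of $\mathbf u$ are defined and lead the automaton to $q$. This gives statement 1 for $j+1$.

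Let $j<d$, and let $u$ be a $(j+1)$-numeral for $i$. By the same kind of induction, $Meet_j(x,u,a,z)$ holds only if $a$ is a $j$-numeral for some $k$ and
$$f_j(z)=\bigcap_{k'\le k}X_j(x,k',i[k']).$$
So $Cell_{j+1}(x,u,v)$ holds only if $v=cell_{j+1}(x,i)$. This gives statement 2 for $j+1$.

In $\mathcal R$, the converses of the assertions about $Run_q$ and $Meet_j$ follow by induction on $k$. The intermediate numerals exist by Lemma 9, or are atoms if $j=0$. Each intermediate or auxiliary set is finite, and so equals $f_j(z)$ for some $z$ of level $d$. The converses for $j+1$ follow. ∎

**Theorem 11 (Hardness).** *Fix $\Gamma$ and $d\ge1$. Emptiness of $\Gamma$-grammars of depth $d$ is EXPTIME-hard. It is $(d+1)$-EXPTIME-hard if $\Gamma$ contains a Horn operation that is not simple.*

*Proof:* For the second claim, take a deterministic one-tape machine for a problem in $(d+1)$-EXPTIME, and an input of length $m\ge1$. Choose $n\ge m+3$, polynomial in $m$, so that the computation fits in a table indexed by $D_{d+1}\times D_{d+1}$. We may assume that the first and last columns stay blank and that a halting configuration is repeated.

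Every inner entry after the first row is a fixed function $\theta$ of the three entries above it. The first row is $\sigma_0\cdots\sigma_m$ followed by copies of the blank $\sigma_{m+1}$. Omitting the subscript $d+1$, add these rules:

$$
\begin{aligned}
Pos_0(i)&\leftarrow First(i)\\
Pos_{\min(k+1,m+1)}(i')&\leftarrow Pos_k(i),\ Next(i,i')\qquad(0\le k\le m+1)\\
T_{\sigma_k}(\tau,i)&\leftarrow First(\tau),\ Pos_k(i)\qquad(0\le k\le m+1)\\
T_{\rm blank}(\tau',i)&\leftarrow Next(\tau,\tau'),\ First(i)\\
T_{\rm blank}(\tau',i)&\leftarrow Next(\tau,\tau'),\ Last(i)\\
T_{\theta(\sigma,\sigma',\sigma'')}(\tau',i')&\leftarrow Next(\tau,\tau'),\ Next(i,i'),\ Next(i',i''),\\
&\qquad T_\sigma(\tau,i),\ T_{\sigma'}(\tau,i'),\ T_{\sigma''}(\tau,i'')\\
S&\leftarrow T_\sigma(\tau,i)\qquad(\sigma\text{ contains the accepting state})
\end{aligned}
$$

By Lemma 10 and induction on derivations, $T_\sigma(\tau,i)$ holds in an interpretation only if $\tau$ and $i$ are numerals for a table position whose entry is $\sigma$. By induction on the row, all such facts about numerals of level $d$ hold in $\mathcal R$. The language is therefore non-empty iff the machine accepts. The grammar is constructed in polynomial time, and $(d+1)$-EXPTIME is closed under complement.

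For the first claim, use a table indexed by $D_1\times D_1$. The predicates $First_1$, $Last_1$ and $Next_1$ depend on no rule containing a set operation. ∎

The counter also shows that the size of the output in Theorem 7 cannot be reduced by an exponential. For a terminal $\mathtt c$, add to the counter the rules
$$A(a)\to \mathtt c\ First(a),\qquad A(a')\to A(a)\,A(a)\,Next(a,a'),\qquad S\to A(a)\,Last(a).$$
For fixed $d$ this grammar has $O(n)$ symbols. It generates a single word, of length $2^{|D_{d+1}|-1}$. A context-free grammar whose shortest word has length $L$ has size $\Omega(\log L)$. So every equivalent context-free grammar has size $\Omega(\exp_{d+1}(n))$.

## 6 Union and undecidability

In this section we complete the proof of Theorem 1, and then consider restricted uses of union.

**Theorem 12 (Undecidability).** *If $\Gamma$ contains an operation that is not Horn, then for each $d\ge1$ the $\Gamma$-grammars of depth $d$ generate exactly the recursively enumerable languages, and their emptiness problem is undecidable.*

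*Proof:* By Lemma 2 it is decidable whether a given derivation has a solution. So every $L(G)$ is recursively enumerable.

For the converse, choose $R\in\Gamma$ and rows $u,v\in R$ with $u\wedge v\notin R$. Define $R'(a,b,c)$ by filling coordinate $i$ of $R$ with $a$, $b$, $c$ or $0$, according as $(u_i,v_i)$ is $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$. Then $R'$ contains $000$, $110$ and $101$, and omits $100$. It is available as a constraint on sets, since an empty bound provides the empty set.

Consider the conjunction
$$R'(A,B,E),\qquad E=\{y\},\qquad y\in A,\qquad y\notin B.\tag{4}$$
If $010\in R'$, add $R'(B,A,\emptyset)$, which in that case says $B\subseteq A$.

An object other than $y$ cannot be in $A$ without being in $B$, because $100\notin R'$. Nor can it be in $B$ without being in $A$, either because $010\notin R'$ or by the added constraint. So the conjunction implies $A=B\uplus\{y\}$. Conversely, if $A=B\uplus\{y\}$ and $E=\{y\}$, the only rows of $(A,B,E)$ are $000$, $110$ and $101$, and the whole conjunction holds. We write each of these sets as $f(z)$, where $f$ has level 0 and $z$ has level 1.

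Every recursively enumerable language is accepted, effectively, by a nondeterministic two-counter machine with a one-way input tape [Minsky, 1961] [Hopcroft and Ullman, 1979]. Represent a state $q$ by a predicate $q(z_1,z_2)$, and the counters by the sizes of $f(z_1)$ and $f(z_2)$. The start rule makes both sets empty. Each transition becomes a rule with one daughter:

- reading a letter emits that letter;
- a zero test is an empty bound;
- an increment uses (4), with $A$ the daughter's set and $B$ the mother's;
- a decrement uses (4) with these roles exchanged.

Unchanged counters are passed on, and accepting states rewrite to the empty string.

In any solution the sets are finite and their sizes follow an accepting run. Conversely, an accepting run gives a solution in which the counter value $k$ is represented by $\{1,\dots,k\}$. Hence the grammar generates the language of the machine. ∎

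The proof uses unions of unlimited size, together with a set description on one of their arguments. Removing either ingredient restores context-freeness.

**Theorem 13 (Restricted Union).** *Let $G$ be a grammar of depth $d$ whose operations are union and Horn operations. Then $L(G)$ is context-free under either of the following conditions.*

1. *Every rule containing $f(x)=g(y)\cup h(z)$ also contains a bound on $f(x)$.*
2. *There is a set $O$ of relation symbols such that every union uses only symbols of $O$, every other operation constraint uses either only symbols of $O$ or none, and all bounds on symbols of $O$ are empty.*

*Proof:* Under condition 1, let the bound be $f(x)\subseteq\{y_1,\dots,y_n\}$. Replace the union by $g(y)\subseteq f(x)$ and $h(z)\subseteq f(x)$, together with one of $y_i\notin f(x)$, $y_i\in g(y)$, $y_i\in h(z)$ for each $i$. Taking all choices gives finitely many rules that together are equivalent to the original. Once every union is removed, Theorem 7 applies.

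Under condition 2, modify the proof of Lemma 3. Form seeds and implications only from the constraints that use no symbol of $O$. For $f\in O$ of level $\ell$, put a class into $f(u)$ iff its old value was in $f(u)$. This preserves all constraints on symbols of $O$, and the counting is unchanged. So Theorem 4 holds with its general bound. Apart from its treatment of simple operations, section 4 uses the Horn property only through that theorem. ∎

Condition 1 covers the usual use of rule (1). Suppose that all subcategorisation frames arise by that rule from lexical set descriptions with at most $k$ members. Then no frame has more than $k$ members, and a bound with $k$ new variables can be added to the rule without changing the language.

## 7 Related Work

Context-freeness of unification grammars is usually obtained by making the set of categories finite [Gazdar et al., 1985], or by forbidding reentrancy [Feinstein and Wintner, 2008]. Theorem 7 limits depth, but allows both reentrancy and infinitely many categories. Grammars with unbounded multisets were studied in [Rambow, 1994]. There the members are symbols from a finite alphabet and have no identity or attributes.

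The closest decidability results known to us concern constraint databases. [Revesz, 1998] gives terminating evaluation procedures for Datalog with Boolean equations, with precedence and monotone inequality constraints, and with equations and inequations over atomless Boolean algebras. These languages describe flat sets and cannot say that an unknown set is a singleton. Our upper bounds allow singletons, arbitrary set descriptions, inequalities between members and nesting. Singletons are the source of the forced identifications that Lemma 3 controls. [Bodirsky et al., 2011] give a maximal tractable class of set constraints that includes the Horn operations. Their problem concerns a single conjunction, again without singletons.

General results on constraints along trees assume that the constraint domain has a patchwork, amalgamation or completion property [Lutz and Miličić, 2007] [Demri and Gu, 2026]. With the relations considered here, the domain of sets lacks these properties. Two satisfiable systems can agree on all atomic relations between $A$ and $B$, while one makes $A\cap B$ a singleton and the other gives it two members.

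Automata with set-valued registers are studied in [Grigore and Tzevelekos, 2016], [Havlena et al., 2022] and [Guha et al., 2026]. They compute new register contents from old ones by operations such as insertion and union, and their analysis goes through counter systems. Using set sizes as counters is a familiar idea from that setting. What Theorem 12 adds is that every operation outside the Horn class suffices.

Several other ingredients are standard. The three classes of Boolean relations belong to the classifications of [Post, 1941] and [Schaefer, 1978], and the definability arguments in Lemma 8 and Theorem 12 follow that tradition. Counters whose digit positions are themselves counters go back to [Stockmeyer, 1974]. Hierarchies of exponentials in the nesting depth of sets are known for database queries over a given finite domain [Hull and Su, 1991]. The table in Theorem 11 is the usual simulation of a machine by definite clauses [Dantsin et al., 2001]. We have not found the splitting argument, the resulting context-freeness theorem or the classification of Theorem 1 in earlier work.

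## 8 Summary and Conclusions

We have classified the finite families of set operations by their effect on grammars of fixed depth $d\ge1$ over Manandhar's logic. For a single term, his operations leave the complexity of consistency unchanged. In a grammar they separate into three classes. Subset and disjointness leave emptiness EXPTIME-complete. Intersection adds no generative power, but raises the complexity by one exponential for each level of nesting. Union, or any other operation that is not Horn, gives all recursively enumerable languages.

It follows that each fixed grammar of bounded depth without union can be recognised in cubic time, although with intersection an equivalent context-free grammar may be far too large to construct. The same holds for subcategorisation by disjoint union from frames of bounded size. Unbounded unions combined with set descriptions, as may arise in collecting discourse referents, carry no such guarantee.

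Our results concern finite derivations. We have not treated the other extension that Manandhar suggests, a type system, whose recursive constraints may admit infinite structures.
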